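\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{caseproof}[1]{\par\medskip\noindent\textit{Proof of #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Ex}[1]{\left\langle#1\right\rangle}
\newcommand{\load}{\operatorname{load}}

\begin{document}
\title{Discreteness of the Capacity-Achieving Input Distribution Is Undecidable for Additive Step Noise Channels With Convex Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can one tell from the description of a channel whether quantization is optimal? We show that in general one cannot. We consider scalar additive channels with nonnegative input, average cost $x+x^\beta$, and a noise density made of finitely many steps of equal width. For $\beta\le1$, the capacity-achieving input distribution is always discrete. For $\beta>1$, it is the sum of a lattice part and an absolutely continuous part. We prove that, for each rational $\beta>1$, no algorithm decides from the rational parameters of the channel whether the second part vanishes. This holds even for noise arbitrarily close to uniform in total variation. If a peak amplitude constraint is added and raised along a given arithmetic progression, it is also undecidable whether the optimal input ever ceases to have finite support.
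\end{abstract}

\section{Introduction}
The Gaussian channel has a continuous capacity-achieving input under a power constraint \cite{shannon} and a discrete one under a peak amplitude constraint (PA) \cite{smith}. Sufficient conditions for discreteness have since been found for many other additive channels \cite{oettli,tcham,fahs}. Stapmanns, Dias, Eilers and Pfister \cite{sdep} asked for conditions that are both necessary and sufficient. For uniform noise with PA and a tight cost constraint, they found that curvature settles the matter: a concave cost gives a discrete input, and a strictly convex cost gives full support \cite{sdep,sedkp}. They also proposed replacing the PA by a cost with two powers.

Does a criterion of this kind exist beyond uniform noise? We study the question for step densities and the cost $x+x^\beta$. The concave half of the dichotomy survives. In the convex half, no criterion that an algorithm could check exists. The optimality conditions of a single scalar memoryless channel can carry out the computation of any Turing machine, and the optimal input is discrete exactly when the machine runs forever.

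\section{Problem statement}
We consider the channel
\begin{equation}
Y=X+N,\qquad N=w\,(Z+U),
\end{equation}
where $w>0$ and $X,Z,U$ are independent. Here $U$ is uniform on $(0,1)$, and $Z$ takes the values $k=0,\dots,P-1$ with probabilities $f_k$, where $f_0>0$. We set $f_k=0$ for all other $k$. The input obeys $0\le X\le A$, where $A$ is a positive multiple of $w$ or $A=\infty$, and
\begin{equation}
\Ex{c(x)}\le\bar c,\qquad c(x)=x+x^\beta,\qquad \beta>0,\ \bar c>0.
\end{equation}
The brackets denote the expectation over the input distribution $p_X$. For $\beta=2$, this is an ordinary power constraint on the biased signal $X+\frac12$.

A \emph{rational instance} is a list of rational values $(w,f_0,\dots,f_{P-1},\bar c)$. A distribution is \emph{discrete} if it is concentrated on a countable set. We write
\[
i(x;p_X)=\int dy\,p_N(y-x)\log\frac{p_N(y-x)}{p_Y(y)}
\]
for the marginal information density, and $I(p_X)=H(Y)-H(N)$ for the mutual information, where $H$ is differential entropy.

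In all proofs we divide amplitudes and costs by $w$ and keep the symbols $c,\bar c,A$. The steps then have width one, and
\begin{equation}
c(x)=x+\theta x^\beta,\qquad\theta=w^{\beta-1}.
\end{equation}
In these units, the distribution function $F$ of $X$ determines the output density through
\begin{equation}
p_Y(k+t)=\sum_{j=0}^{k}(f_j-f_{j-1})\,F(k-j+t),\qquad k\in\mathbb N_0,\ 0\le t<1.\label{eq:tri}
\end{equation}
This triangular system is invertible because $f_0>0$.

\section{Results}
We need Smith's conditions for an arbitrary closed set of inputs, so we include the standard argument.

\begin{thm}[Optimality conditions; cf.\ Smith \cite{smith}]\label{thm:kkt}
Let $\mathcal X\subseteq[0,\infty)$ be closed and contain $0$. Among the distributions on $\mathcal X$ with $\Ex c\le\bar c$, exactly one maximizes $I$. Such a distribution $p_X$ is the maximizer if and only if there is $\lambda\ge0$ with $\lambda(\Ex c-\bar c)=0$ and
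\begin{equation}
u(x):=I(p_X)+\lambda\,(c(x)-\bar c)-i(x;p_X)\ge0\quad\text{for all }x\in\mathcal X.\label{eq:kkt}
\end{equation}
In this case, $u$ vanishes at every mass point.
\end{thm}
\begin{IEEEproof}
The feasible inputs form a weakly compact convex set. Their output densities are at most $1$ and have mean at most $\bar c+P$. The bound $0\le-p\log p\le p\sqrt y+e^{-\sqrt y}$ controls the tail of the entropy integral uniformly. Hence $H(Y)$ is uniformly continuous in $p_Y\in L^1$ on this set, with a computable modulus. By (\ref{eq:tri}) and Scheff\'e's lemma, weak convergence of inputs implies $L^1$ convergence of outputs. So a maximizer exists. Strict concavity of $H$ and (\ref{eq:tri}) make it unique.

The point mass at $0$ is strictly feasible. Thus the maximizer also maximizes $I-\lambda\Ex c$ for some $\lambda\ge0$ with $\lambda(\Ex c-\bar c)=0$. Differentiating towards the point mass at $x$ gives (\ref{eq:kkt}). Conversely, (\ref{eq:kkt}) implies, for every $p_X'$ on $\mathcal X$ of finite cost,
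\begin{equation}
I(p_X')\le\Ex{i(x;p_X)}_{p_X'}\le I(p_X)+\lambda\big(\Ex c_{p_X'}-\bar c\big).\label{eq:lagr}
\end{equation}
The last claim follows from $\Ex u=0$.
\end{IEEEproof}

Let $p_X^*$ be the capacity-achieving input distribution, that is, the maximizer over all inputs with $0\le X\le A$ and $\Ex c\le\bar c$. Turing machines start on a blank tape.

\begin{thm}[Main Theorem]\label{thm:main}
\begin{enumerate}
\item[I] If $\beta\le1$, then $p_X^*$ is supported on the lattice $w\mathbb N_0$.
\item[II] If $\beta>1$, then $p_X^*$ is the sum of a measure on $w\mathbb N_0$ and an absolutely continuous measure.
\item[III] Fix rational numbers $\beta>1$ and $\eta>0$. There is an algorithm that turns any Turing machine $T$ into a rational instance and an integer $S\in(0,P)$ with the following properties. All $f_k$ are at most $2/P$, and all but at most $\eta P$ of $f_0,\dots,f_{P-1}$ equal $1/P$. For the amplitudes
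\[
A=w\,(nP+S),\qquad n\in\{1,2,\dots\}\cup\{\infty\},
\]
the cost constraint is tight, and:
\begin{enumerate}
\item[a)] If $T$ does not halt within $2n+1$ steps (for $n=\infty$, if it never halts), then $p_X^*$ is supported on $w\mathbb N_0$.
\item[b)] If $T$ halts, then $p_X^*$ has a nonzero absolutely continuous part for all sufficiently large $n$ and for $n=\infty$.
\end{enumerate}
\end{enumerate}
\end{thm}

Case III is the main result. Cases I and II identify the two phases, and both follow from randomized rounding.

\begin{lem}[Rounding increases information]\label{lem:round}
Let $X$ have finite cost, and let $0\le a<b\le1$. Whenever $X\in(k+a,k+b)$ for an integer $k$, move it at random to one of the two endpoints, preserving its conditional mean. This increases $I$ by at least
\begin{equation}
\frac12\sum_{k\ge0}\int_a^b dt\,\big(p_Y(k+t)-\bar p_k\big)^2,\label{eq:gain}
\end{equation}
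where $\bar p_k$ is the average of $p_Y$ over $(k+a,k+b)$.
\end{lem}
\begin{IEEEproof}
Rounding replaces $F$ on each $[k+a,k+b)$ by its average and leaves it unchanged elsewhere. By (\ref{eq:tri}), it does the same to $p_Y$. The second derivative of $-p\log p$ is at most $-1$ on $(0,1]$, which gives (\ref{eq:gain}).
\end{IEEEproof}

\begin{caseproof}{Case I}
Round $p_X^*$ with $(a,b)=(0,1)$. This respects the PA, does not increase the concave cost, and does not decrease $I$. By uniqueness, the rounded distribution is $p_X^*$.
\end{caseproof}

\begin{caseproof}{Case II}
Fix $0<a_0<b_0<1$, and round $p_X^*$ with $(a,b)\subseteq(a_0,b_0)$. Define a finite measure by $\mu(J)=\Ex{(1+c(x))\mathbf 1_{x\bmod1\in J}}$. By Taylor's formula, the cost increases by at most a constant times $(b-a)^2\mu((a,b))$. By (\ref{eq:lagr}), the gain (\ref{eq:gain}) obeys a bound of the same form. Inverting (\ref{eq:tri}), we obtain for each fixed $k$
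\[
\int_a^b dt\,\big(F(k+t)-\bar F_k\big)^2\le C_k\,(b-a)^2\mu((a,b)),
\]
where $\bar F_k$ is the average of $F$ over $(k+a,k+b)$ and $C_k$ does not depend on $a,b$.

Let $J$ be the middle third of $(a,b)$. Comparing $F$ on the two outer thirds shows that the left side is at least $\frac12|J|\,p_X^*(k+J)^2$. Hence
\[
p_X^*(k+J)^2/|J|\le18\,C_k\,\mu((a,b)).
\]
Sum this over a fine partition of a compact subinterval of $(a_0,b_0)$ into equal intervals $J$. The tripled intervals overlap boundedly, so the histograms of $p_X^*$ stay bounded in $L^2$ as the mesh tends to zero. Thus $p_X^*$ has a density in the interior of that subinterval shifted by $k$. Since $k,a_0,b_0$ are arbitrary, $p_X^*$ is absolutely continuous off the integers.
\end{caseproof}

\begin{caseproof}{Case III}
When the budget is small, the optimal masses differ by many orders of magnitude. The output density at a point is then dominated by the heaviest mass point that can reach it. This turns (\ref{eq:kkt}) into an approximate recursion of minima of affine functions, whose coefficients are the $f_k$.

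\emph{Step A} shows that such recursions simulate $T$ despite the errors. \emph{Step B} writes the recursion into the noise. \emph{Step C} proves that the best input on a certain set of integers follows it. \emph{Step D} shows that halting creates two adjacent mass points, between which the convex cost violates (\ref{eq:kkt}). Throughout, $\gamma:=\min\{\frac12,\beta-1\}$.

\medskip\noindent\emph{Step A: A circuit that tolerates errors.}
A \emph{circuit} has gates $j=1,\dots,M$, with values $z_{m,j}$ at times $m\ge0$. Each gate has a finite set of \emph{forms}. A form $\ell$ of gate $j$ is a fixed rational affine function of
\[
z_{m-1,1},\dots,z_{m-1,M},\ z_{m,1},\dots,z_{m,j-1}
\]
that is nonincreasing in every variable. Its value at time $m\ge1$ is written $\ell(m)$. Gate $M$ has a single form $\ell^*$, the \emph{alarm}. A \emph{$\delta$-run of length $m^*\le\infty$} is an array with
\begin{equation}
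\Big|z_{m,j}-\min\big\{1,\min_{\ell}\ell(m)\big\}\Big|\le\delta_m,\qquad0\le m\le m^*.\label{eq:run}
\end{equation}
Here $\ell$ ranges over the forms of gate $j$, and the forms are omitted for $m=0$. The tolerance is $\delta_m=\delta(m+1)^{-\gamma}$, except that $\delta_m=\delta$ for $m\ge m^*-2$.

\begin{lem}[Simulation]\label{lem:sim}
From $T$ one can compute a circuit and a rational $\delta\in(0,\frac18]$ such that every $\delta$-run of any length $m^*$ satisfies:
\begin{enumerate}
\item[a)] If $T$ does not halt within $m^*$ steps, then $\ell^*(m)\ge\frac32$ for $1\le m\le m^*$.
\item[b)] If $T$ halts, then $\ell^*(m)\le\frac12$ for $m_0\le m\le m^*$, where $m_0$ depends only on $T$ and $\gamma$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We use machines with a finite control and several binary stacks. In one step, such a machine reads the top symbol or the emptiness of each stack, changes its state, and pushes, pops or leaves each stack. A machine $T_2$ with two initially empty stacks simulates $T$, using at least one step for each step of $T$.

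Choose an integer $r\ge3/\gamma$ and build a slower machine that works in stages $h=1,2,\dots$. In stage $h$, it extends $r$ counter stacks to height $h$ and counts through all their $2^{rh}$ contents, using one auxiliary stack. It then performs one step of $T_2$. If $T_2$ has halted, it empties all stacks and stays in a halting state, so that this stage lasts forever. After each step before halting, we insert a \emph{refresh}: every stack in turn is moved, symbol by symbol, to a spare stack and back.

In stage $h$ of the resulting machine, all heights are at most $h$. Every stack has been empty within the last $C_0h$ steps, during stage $h-1$ or $h$, where $C_0$ is computable. Moreover, every time $m'$ in stage $h-1$ or $h$ satisfies
\begin{equation}
(m'+1)^{-\gamma}\le8^{2-h}.\label{eq:slow}
\end{equation}
This is trivial for $h\le2$, and otherwise stage $h-2$ has already taken at least $2^{r(h-2)}$ steps.

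Following Siegelmann and Sontag \cite{ss}, encode a stack $b_1\dots b_k$, top first, by $\sum_j(2b_j+1)4^{-j}$. This number lies in $\{0\}$, $[\frac14,\frac12]$ or $[\frac34,1]$, according to what the machine reads. Encode the control states by distinct rationals in $[0,\frac12]$. A configuration becomes a vector $v\in[0,1]^d$, and each combination of state and readings corresponds to a box. Add the start box $\{(1,\dots,1)\}$, and enlarge all boxes by a rational $\rho\le\frac14$ that keeps them disjoint.

On each box $B$, one step is given by an affine map $\Phi_B$. A push acts by $t\mapsto(t+2b+1)/4$, and a pop by its inverse. We take the new control coordinate, and the new coordinate of every stack read as empty, to be \emph{constant} on $B$. The start box is mapped to the initial configuration. An extra output, the flag, equals $1$ on the boxes of the halting state and $0$ on the others. Define, coordinatewise,
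\[
\Phi(v)=\max\Big\{0,\min\big\{1,\min_B[\Phi_B(v)+\Lambda\operatorname{dist}_\infty(v,B)]\big\}\Big\}.
\]
For a large computable $\Lambda$, the map $\Phi$ agrees on each $B$ with $\Phi_B$ clipped to $[0,1]$.

This formula is built from affine combinations, minima and maxima. Let a rational $G\ge2$ bound the absolute values of all its subexpressions on $[-1,2]^d$. For each subexpression $\varphi$, use two gates with values $\pm\varphi/G$, starting from the forms $-v_j/G$ in the previous state. Negation is a form. Since both signs are available, so is every affine combination. A minimum is a gate with several forms, and a maximum is a negated minimum. Further gates hold the outputs of $\Phi$ without scaling, and the alarm is $\ell^*=2-2\cdot\text{flag}$. The truncation at $1$ in (\ref{eq:run}) changes none of the exact values before the alarm.

All gates are Lipschitz. So there is a computable $C_1\ge1$ such that, in a $\delta$-run with $v_{m-1}\in[-1,2]^d$, the state $v_m$ and the flag differ from $\Phi(v_{m-1})$ by at most $C_1\delta_m$.

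Choose $\delta\le\frac18$ with $C_1(32C_0+21)\delta\le\rho$. The vector $v_0$ lies in the start box. We show by induction that $v_m$ is within $\rho$ of the code of the $m$th configuration. If this holds before time $m$, the correct affine maps have been applied, and clipping has not increased any error. The control coordinate has error at most $C_1\delta$. For a stack of height $k_m$, the error obeys
\[
\mathrm{err}_m\le4^{k_{m-1}-k_m}\,\mathrm{err}_{m-1}+C_1\delta_m,
\]
and the first term is absent if $m=1$ or the stack was empty at time $m-1$. Sum over the times $m'$ since this last happened. In stage $h$, (\ref{eq:slow}) gives
\[
\mathrm{err}_m\le C_1\sum_{m'}4^{k_{m'}-k_m}\delta_{m'}\le C_1\delta\big(C_0h\,4^h8^{2-h}+1+4+16\big)\le\rho.
\]
The last three summands account for the times $m'\ge m^*-2$. This completes the induction. The flag is therefore always correct to within $\frac14$, which proves both claims.
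\end{IEEEproof}

\medskip\noindent\emph{Step B: The noise.}
We describe the circuit by linear \emph{rules}. Each form $\ell$ of gate $j$ gives the rule $z_{m+1,j}\le\ell(m+1)$. Each gate also gives the two \emph{caps} $z_{m,j}\le1$ and $z_{m+1,j}\le1$. The variable on the left is the \emph{target} of the rule. Label the alarm rule by $s=1$ and the others by $s=2,4,\dots,S-2$. This defines the even integer $S$. After multiplication by a common small rational $g>0$, rule $s$ reads
\begin{equation}
\sum_{b=0}^1\sum_{j=1}^Mg^s_{b,j}\,z_{m+b,j}\le a_s,\qquad g^s_{b,j}\ge0,\quad\sum_{b,j}g^s_{b,j}\le1,\quad|a_s|\le1.\label{eq:rule}
\end{equation}
The target has coefficient $g$ and is the lexicographically last variable that occurs. Put
\[
\Gamma=\lceil3+5/g\rceil,\quad R=2S+1,\quad W=2MR,\quad V=6W+2,\quad E=S+2V,\quad D=MR+E.
\]
Choose an even integer $Q\ge\max\{20D,\,9D/\eta,\,(M+1)\Gamma\}$, and set
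\[
P=2Q,\qquad\kappa=\frac1{15PW},\qquad\tau=\frac{g\kappa\delta}2.
\]
Then $\tau\le\kappa\le\frac1{20}$.

We identify the output interval $[y,y+1)$ with the \emph{cell} $y\in\mathbb N_0$. An integer input $x$ \emph{reaches} $y$ if $f_{y-x}>0$. The \emph{core} consists of the cells with $y\bmod Q\in(Q/2,Q/2+MR]$. Any $P$ consecutive cells contain $W$ core cells. The value $z_{m,j}$ will be stored in the core cell
\[
y_{m,j}=mQ+Q/2+jR,
\]
which we call a \emph{register}.

The \emph{window} is the set of $k\in[0,P)$ with $|(k\bmod Q)-Q/2|\le D$. On the window we define, for $b\in\{0,1\}$ and $1\le j\le M$,
\begin{equation}
f_k=\begin{cases}
0&\text{if }k=y_{b,j}\text{ or }k=y_{b,j}-S,\\
\kappa\,g^s_{b,j}&\text{if }k=y_{b,j}-s\text{ for a rule }s,\\
\kappa&\text{otherwise.}
\end{cases}\label{eq:window}
\end{equation}
The values outside the window are chosen below and will be positive. So the zeros of $f$ in $[0,P)$ are already fixed, and they lie in the core.

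First let $n=\infty$. We partition the cells into \emph{classes} and give each class a \emph{level} $L$. We also select integer inputs, called \emph{sites}, each of which targets one class.
\begin{itemize}
\item For $\nu\ge0$, the class $K_\nu=\{\nu P+k:f_k>0\}$ has level $\nu P$. It is the target of the site $\nu P$.
\item The class $K'_\nu$ consists of the cells of $[\nu P,(\nu+1)P)$ that are neither in $K_\nu$ nor registers. It has level $(\nu+1)P+\tau$ and is the target of the site $\nu P+S$.
\item Each register $y_{m,j}$ is a class of level $(m+3)Q+j\Gamma$. For each $m\ge0$ and each rule $s$, the \emph{rule site} $mQ+s$ targets the register that stores the target of (\ref{eq:rule}).
\end{itemize}
The first two kinds are \emph{clock} classes and sites. We write $L(y)$ for the level of the class of $y$.

The excess $e(y)=L(y)-P\lfloor y/P\rfloor$ is $P$-periodic, vanishes outside the core, and satisfies $0\le e\le3P-2$. Let $\load(x)=\sum_kf_k\,e(x+k)$. Call an integer $x$ \emph{near} if its distance from $Q\mathbb Z$ is at most $E$. If $x$ is near, then $y-x$ lies in the window for every core cell $y\in[x,x+P)$. In that case $\load(x)$ is determined by (\ref{eq:window}), and
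\begin{equation}
\load(x)\le3P\sum_{y\in\text{core}}f_{y-x}\le3PW\kappa=\tfrac15.\label{eq:near}
\end{equation}

We complete $f$ by choosing a rational sequence $\sigma(0),\dots,\sigma(P)$ and setting
\begin{equation}
P\,f_{P-1-t}=1+\sigma(t)-\sigma(t+1),\qquad0\le t<P.\label{eq:sigma}
\end{equation}
For $b\in\{0,1\}$, the sequence is as follows.
\begin{itemize}
\item At the clock sites $t=0,S$, put $\sigma(t)=\load(t)$. At the rule sites $t=bQ+s$, put $\sigma(t)=\load(t)+\kappa a_s$. These values lie in $[-\frac14,\frac14]$. We have $\sigma(0)=0$, since $e=0$ on $K_0$, and we put $\sigma(P)=0$.
\item At all other $t\in[bQ,bQ+S]$, put $\sigma(t)=\frac12$.
\item For $1\le j\le2V$, put $\sigma(bQ+S+j)=\sigma(bQ+Q-j)=j/2$.
\item Between these two ramps, $\sigma$ equals $V$, apart from one bump. While $P-1-t$ is in the window, $\sigma$ has the increments in $[0,1]$ that (\ref{eq:window}) and (\ref{eq:sigma}) prescribe. It then returns to $V$ in at most $4D+2$ steps of size at most $\frac12$.
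\end{itemize}
These pieces fit because $Q\ge20D$. Outside the window, the increments have absolute value at most $\frac34$, so $\frac14\le Pf_k\le\frac74$ there. The $f_k$ sum to one because $\sigma(0)=\sigma(P)$. At most $18D\le\eta P$ increments are nonzero. Thus $f$ has the form stated in the theorem.

Define the \emph{slack} of an integer input by
\[
\Delta(x)=x-\sum_kf_k\,L(x+k).
\]
Summing (\ref{eq:sigma}) gives $P\sum_{k\ge P-t}f_k=t-\sigma(t)$, and therefore
\begin{equation}
\Delta(x)=\sigma(x\bmod P)-\load(x).\label{eq:slack}
\end{equation}

For finite $n$, we use the same $f$ but keep only the sites $x\le A=nP+S$ and the cells $y<A+P$. The remaining registers are those with $m\le2n+1$. The $S$ remaining cells of $K_{n+1}$ are merged into $K'_n$. The merged class receives the average of the old levels of its cells, weighted by $f_{y-A}$. This leaves $\Delta(A)$ unchanged and alters any level, hence any slack, by at most $\tau$.

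\begin{lem}[Structure of the noise]\label{lem:structure}
For every $1\le n\le\infty$, the following hold.
\begin{enumerate}
\item[a)] The levels of distinct classes differ by at least $\tau$, and by at least $\Gamma-1$ if one class is a register.
\item[b)] Every site reaches all cells of its target, and otherwise only cells of lower level. The site $\nu P$ reaches only $K_\nu$. Outside its target, $\nu P+S$ reaches only cells of $K_\nu\cup K_{\nu+1}$. The rule site $x=mQ+s$ has $f_{y-x}=\kappa g^s_{b,j}$ for $y=y_{m+b,j}$ and reaches no other register. Every register is the target of a cap site.
\item[c)] Clock sites have $\Delta=0$. Rule sites have $|\Delta(mQ+s)-\kappa a_s|\le\tau$, and $\Delta(mQ+s)=\kappa a_s$ if $m\le2n-2$.
\item[d)] Every integer $x\in[0,A]$ that is not a site has $\Delta(x)-2\sum_{y\text{ register}}f_{y-x}\ge\frac14$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Part a) follows from the definition of the levels and $Q\ge(M+1)\Gamma$.

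For b), the statement on $\nu P$ is the definition of $K_\nu$. The site $\nu P+S$ misses the registers by (\ref{eq:window}). Before merging, a cell of $K'_\nu$ has the form $\nu P+y_{b,j}-s$ with $1\le s\le S$. Since $S<s+S<R$, the site reaches it with weight $\kappa$. It also reaches the first $S$ cells of the next period, which lie in $K_{\nu+1}$ unless they were merged into its target. The weights of rule sites are read off from (\ref{eq:window}). The clock classes that $mQ+s$ reaches have level at most $(m+3)Q+\tau$, and register levels increase lexicographically. So its target has the highest level. One of the two caps of each register belongs to a site $x\le A$.

Part c) follows from (\ref{eq:slack}). Indeed, the only sites that reach the merged class are $A$ and rule sites with $m\ge2n-1$.

In d), the left side is at least $\sigma(x\bmod P)-\tau-3P\sum_{y\in\text{core}}f_{y-x}$. If $x$ is near, this is at least $\frac12-\tau-\frac15$ by (\ref{eq:near}). Otherwise it is at least $V-\tau-6W$.
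\end{IEEEproof}

\medskip\noindent\emph{Step C: The best input on the sites runs the circuit.}
Apply Theorem \ref{thm:kkt} to the set of sites. Let $q$ be the maximizer, with masses $q_x$, multiplier $\lambda$ and function $u$. Its output density is constant on each cell, with value $p(y)=\sum_xf_{y-x}q_x$. Hence $i(x;q)$ is affine between consecutive integers, and for integers $x$
\begin{equation}
u(x)=\lambda c(x)+\sum_kf_k\log p(x+k)+H(Y)-\lambda\bar c.\label{eq:u}
\end{equation}
Every cell is reached by a site, where $u\ge0$. So $p(y)>0$ for all cells.

A small budget forces a large multiplier, uniformly in $n$. Let $\bar c\le1$. Then $\lfloor Y\rfloor$ has mean at most $P$, so $H(Y)\le1+\log(P+1)$. For $y\ge P$, we have $p(y)\le\Pr(X\ge1)\le\bar c$. Now $u(P)\ge0$ yields
\begin{equation}
\lambda\,c(P)\ge\log(1/\bar c)-1-\log(P+1).\label{eq:lambda}
\end{equation}

Let $\varepsilon\in(0,1)$ be a small rational number, and put $\varepsilon_x=\varepsilon(1+x)^{-\gamma}$. Choose a rational $w$ with $\theta^{1/(2\beta)}\le\varepsilon$. Then use (\ref{eq:lambda}) to choose a rational $\bar c$ that guarantees $\lambda\theta\ge1/\varepsilon$. All constants in the $O$-terms below are computable from $\beta$ and the data of Steps A and B. They do not depend on $n,x,\varepsilon,\theta$ or $\bar c$. We impose finitely many conditions that $\varepsilon$ be small in terms of the same data, so the whole instance is computable from $T$.

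Define the \emph{price} of a cell by
\[
\pi(y)=-\log\max\{q_x:x\text{ reaches }y\}-H(Y)+\lambda\bar c.
\]
The value $p(y)$ lies between $f_{\min}$ times this maximum and the maximum itself, where $f_{\min}$ is the smallest positive $f_k$. Thus (\ref{eq:u}) becomes
\[
u(x)=\lambda c(x)-\sum_kf_k\,\pi(x+k)+O(1).
\]
Extend $c$ by $c(x)=x$ for $x<0$, and define the \emph{deviation} $z(y)$ by
\[
\pi(y)=\lambda\,c\big(L(y)+z(y)\big).
\]

We next linearize the cost. Let $x\ge0$, $|\xi-x|\le5P$ and $\omega=\theta(1+x)^{\beta-1}$. Then $|c'(\xi)-c'(x)|=O(\omega/(1+x))$ and $\max\{1,\omega\}=O(c'(x))$. Also $\min\{1,\omega\}\le\omega^{1/(2\beta)}\le\varepsilon\sqrt{1+x}$. It follows that
\begin{equation}
\frac{c'(\xi)}{c'(x)}=1+O(\varepsilon_x),\qquad\frac1{\lambda c'(x)}=O(\varepsilon_x).\label{eq:lin}
\end{equation}
Write $\hat u(x)=u(x)/(\lambda c'(x))$. Let $x\in[0,A]$ be an integer, and let $\zeta$ be a function with $|\zeta|\le Q$ on the cells that $x$ reaches. On these cells, $|L+\zeta-x|\le5P$. Since $c$ is increasing, (\ref{eq:lin}) gives
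\begin{align}
z\ge\zeta&\ \Longrightarrow\ \hat u(x)\le\Delta(x)-\sum_kf_k\,\zeta(x+k)+O(\varepsilon_x),\label{eq:up}\\
z\le\zeta&\ \Longrightarrow\ \hat u(x)\ge\Delta(x)-\sum_kf_k\,\zeta(x+k)-O(\varepsilon_x).\label{eq:low}
\end{align}
Note that $\varepsilon_x$ and $\varepsilon_y$ are comparable whenever $x$ reaches $y$.

\begin{lem}[Prices stay close to their levels]\label{lem:prices}
If $\varepsilon$ is small enough, every class is the target of a mass point of $q$. Moreover, $z(y)=O(\varepsilon_y)$ on clock classes and $3-\Gamma\le z(y)\le2$ on registers.
\end{lem}
\begin{IEEEproof}
We use induction over the classes in order of level. Suppose the claims hold below the class $K$. Call a cell \emph{open} if its level is at least that of $K$. Among the sites that reach an open cell, choose $x^*$ of largest mass. Such a site exists and has positive mass, because the masses are summable and $p>0$. All open cells reached by $x^*$ have the same price, and no open cell has a lower one. Write this price as $\lambda c(L(K)+z^*)$. In particular, $z\ge z^*$ on $K$.

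We first bound $z^*$ from above. Let $x$ be the clock site of $K$ or, if $K$ is a register, one of its cap sites. Apart from $K$, this site reaches only lower clock classes, where we take $\zeta=z=O(\varepsilon_x)$. If $K$ is a clock class and $z^*>0$, take $\zeta=\min\{z^*,1\}$ on $K$. Then (\ref{eq:up}), $\Delta(x)=0$ and $u(x)\ge0$ give $z^*=O(\varepsilon_x)$. Hence $z^*\le\tau/2$ for clock classes. If $K$ is a register and $z^*\ge2$, taking $\zeta=2$ on $K$ gives
\[
\hat u(x)\le\kappa g+\tau-2\kappa g+O(\varepsilon)<0.
\]
Hence $z^*\le2$ for registers.

By Lemma \ref{lem:structure}a), the cells above $K$ that $x^*$ reaches therefore have $z\le-\tau/2$ if they are in a clock class, and $z\le3-\Gamma$ if they are registers. Together with the induction hypothesis, this shows that $z\le2$ on all registers and $z\le O(\varepsilon)$ on all clock cells reached by $x^*$.

We now use $u(x^*)=0$ to exclude two possibilities. If $x^*$ targeted a clock class above $K$, then (\ref{eq:low}) would give
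\[
\hat u(x^*)\ge f_{\min}\,\tau/2-O(\varepsilon)>0.
\]
If $x^*$ targeted a register with $z\le3-\Gamma$, then (\ref{eq:low}) and (\ref{eq:rule}) would give
\[
\hat u(x^*)\ge-\kappa-\tau-2\kappa+\kappa g(\Gamma-3)-O(\varepsilon)\ge\kappa-O(\varepsilon)>0.
\]
The target of $x^*$ is open by Lemma \ref{lem:structure}b). So it must be $K$. Thus $z=z^*$ on $K$, and $z^*>3-\Gamma$ if $K$ is a register. If $K$ is a clock class and $z^*<0$, then (\ref{eq:low}) with $\zeta=\max\{z^*,-1\}$ on $K$ gives $z^*=O(\varepsilon_{x^*})$.

The constants do not grow along the induction. The estimate of $z$ on $K_\nu$ involves no other class, and the estimate on $K'_\nu$ involves only $K_\nu$ and $K_{\nu+1}$. One choice of $\varepsilon$ therefore serves all classes.
\end{IEEEproof}

We may now take $\zeta=z$ in (\ref{eq:up}) and (\ref{eq:low}). Lemma \ref{lem:structure}d) gives
\begin{equation}
\hat u(x)\ge\tfrac15\quad\text{for all integers }x\in[0,A]\text{ that are not sites}.\label{eq:nonsite}
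\end{equation}
Put $z_{m,j}=z(y_{m,j})$ and $m^*=2n+1$. Let $x$ be a rule site that expresses the inequality $z_{m,j}\le\ell(m)$, where $\ell\equiv1$ for a cap. By Lemma \ref{lem:structure}b) and c), and for small $\varepsilon$,
\begin{equation}
\Big|\frac{\hat u(x)}{\kappa g}-\big(\ell(m)-z_{m,j}\big)\Big|\le O\big(\varepsilon(m+1)^{-\gamma}\big)+\frac{\tau}{\kappa g}\mathbf 1_{m\ge2n-1}\le\delta_m.\label{eq:gate}
\end{equation}
We have $\hat u\ge0$ at every site that targets $y_{m,j}$. By Lemma \ref{lem:prices}, equality holds at one of them. Hence $(z_{m,j})$ satisfies (\ref{eq:run}): it is a $\delta$-run of length $2n+1$.

\medskip\noindent\emph{Step D: The alarm selects the phase.}
Suppose first that $T$ does not halt within $2n+1$ steps. Lemma \ref{lem:sim}a) and (\ref{eq:gate}) give
\[
\hat u\ge\kappa g\big(\tfrac32-1-2\delta\big)\ge\kappa g/4
\]
at every alarm site. All other sites are even. By (\ref{eq:nonsite}), we therefore have $\hat u\ge\kappa g/4$ at every odd integer in $[0,A]$, and $\hat u\ge0$ at every even one.

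Write a real input as $x=(1-t)x_0+tx_1$, where $x_0$ is even, $|x_1-x_0|=1$, $x_0,x_1\in[0,A]$ and $0\le t\le1$. Since $i(\cdot\,;q)$ is affine between $x_0$ and $x_1$,
\begin{equation}
u(x)=(1-t)u(x_0)+t\,u(x_1)-\lambda\big[(1-t)c(x_0)+t\,c(x_1)-c(x)\big].\label{eq:chord}
\end{equation}
The bracket is at most $t\,|c'(x_1)-c'(x_0)|$. By (\ref{eq:lin}),
\[
u(x)\ge t\lambda c'(x_1)\big(\kappa g/4-O(\varepsilon)\big)\ge0.
\]
So (\ref{eq:kkt}) holds for all admissible real inputs, and $p_X^*=q$. This proves a).

Now suppose that $T$ halts. Fix an even $m\ge m_0$ and let $2n\ge m$. By Lemma \ref{lem:sim}b), $z_{m+1,M}\le\frac12+\delta$. By (\ref{eq:gate}), $u$ is then positive at the cap sites of this register. Lemma \ref{lem:prices} implies that the alarm site $mQ+1$ is a mass point. Its neighbor $mQ$ is the only site that targets $K_{m/2}$, so it is a mass point too. Strict convexity and (\ref{eq:chord}) give $u(mQ+\frac12)<0$. No other multiplier can satisfy Theorem \ref{thm:kkt}, because the equalities at these two mass points determine $\lambda$. Hence $q\ne p_X^*$.

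However, $u\ge0$ at all integers in $[0,A]$, so $q$ is the best input on the lattice. Therefore $p_X^*$ is not supported on the lattice, and Case II proves b).

Finally, the constraint is tight in every case. The bounds leading to (\ref{eq:lambda}) hold for any feasible input: $H(Y)\le1+\log(P+1)$, since $Y$ has mean at most $P+1$, and $p_Y(y)\le\bar c$ for $y\ge P+1$. Evaluating (\ref{eq:kkt}) for $p_X^*$ at $x=P+1\le A$ shows that its multiplier is positive.
\end{caseproof}

\begin{cor}[Undecidability]\label{cor:main}
Fix a rational $\beta>1$.
\begin{enumerate}
\item[a)] For $A=\infty$, no algorithm decides whether a rational instance has a discrete $p_X^*$. This problem is $\Pi^0_1$-complete, that is, exactly as hard as deciding that a Turing machine never halts.
\item[b)] No algorithm decides, given a rational instance and $S$, whether $p_X^*$ has finite support at all amplitudes $w(nP+S)$, $n=1,2,\dots$. When finite support fails for some $n$, the first such $n$ has no computable upper bound.
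\item[c)] If ZFC is consistent, there is a rational instance with $A=\infty$ whose $p_X^*$ is discrete, although ZFC does not prove this.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Case III reduces non-halting to the problems in a) and b). By IIIa, a bound on the first failing $n$ would bound the halting time of $T$.

For completeness in a), we show that non-discreteness can be confirmed in finite time. By Case II and uniqueness, it is equivalent to the capacity being strictly larger than the capacity over lattice inputs. Both numbers are computable. Indeed, for an integer $k$, replacing $X$ by $\min\{\lfloor kX\rfloor/k,\,k\}$ preserves feasibility, maps lattice inputs to lattice inputs, and changes $p_Y$ by at most $2(1+\bar c)/k$ in $L^1$. The modulus in the proof of Theorem \ref{thm:kkt} then reduces each capacity, with known error, to a finite-dimensional concave program.

For c), apply Case III to a machine that searches for a contradiction in ZFC, and use G\"odel's second incompleteness theorem.
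\end{IEEEproof}

\section{Discussion}
We have shown that the question of \cite{sdep} has no algorithmic answer for scalar additive channels. Any necessary and sufficient condition for discreteness that covers step noise and the cost $x+x^2$ is as hard to check as the halting problem. The curvature of the cost still marks a boundary. For the costs $x+x^\beta$, it separates a regime in which quantization is always optimal from one in which its optimality is undecidable.

The channels involved are otherwise well behaved. They are memoryless, they are specified by finitely many rational numbers, and they have a unique optimal input and a computable capacity. The computation takes place in the logarithms of the optimal masses, and the amplitude plays the role of time. The result concerns exact discreteness. It does not imply that lattice inputs lose an appreciable rate.

The closest earlier work is \cite{sdep,sedkp}. Case I extends their discreteness result for integer amplitude ratios to step noise, a class studied without cost by Oettli \cite{oettli}. Step D uses their observation that a convex cost cannot be matched between two neighboring mass points. Case IIIa also shows that their full-support theorem can fail after a change of the noise that is arbitrarily small in total variation. For exactly uniform noise under a power constraint, Zhang \cite{zhang} recently found the optimal input, which is absolutely continuous.

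Our result differs in kind from earlier computability results in information theory. Boche, Schaefer and Poor \cite{bsp} showed that no algorithm selects an optimal input of a finite channel given by computable reals, which rests on the discontinuity of the optimizer. Undecidability is also known for channels with memory \cite{epg} and for network coding \cite{li}. In spirit, Corollary \ref{cor:main} is closer to the undecidability of the spectral gap \cite{cpw} and to size-driven phase transitions \cite{bausch}. Step A builds on the simulation of Turing machines by piecewise affine maps \cite{kcg,ss}; error-tolerant simulations on unbounded domains appear in \cite{gcb}. The induction in Lemma \ref{lem:prices} resembles the bottleneck argument for max-min fair allocations \cite{bg}.

Several questions remain open. The construction needs a one-sided input, $c'(0)>0$, a small budget and a discontinuous noise density. It does not cover the pure power cost $x^\alpha$ on $[0,\infty)$ or a variance constraint on the whole line. With a PA, it concerns a sequence of amplitudes, and we do not know whether discreteness is decidable at one given finite amplitude. It would also be interesting to know whether a shape condition on the noise, such as log-concavity, restores decidability.

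\end{document}
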